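# Upper Ginchev derivatives in sufficient conditions for Pareto optimality and a classification of polyhedral ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Rahmo, Stasiak and Studniarski defined lower and upper Ginchev derivatives of a vector function, row by row, from a matrix $A$ describing the ordering cone $Q=\{z: Az\ge 0\}$. Their sufficient optimality condition uses only the lower derivatives. We ask whether the upper ones can also help to prove strict local Pareto minimality, and we answer this for finite-dimensional problems and pointed polyhedral cones with nonempty interior. If $A$ is irredundant, they never help precisely when the dual cone is a direct sum of rays and of cones over polygons, regular cross-polytopes, the 3-cube and products of two simplices. For every other cone, every matrix and every order, there is a problem in which they help. The proof includes a classification of the polytopes in which no hyperplane spanned by vertices crosses an edge.

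**Keywords** Vector optimization · Higher-order conditions · Ginchev derivatives · Polyhedral cone · Splits of polytopes

## 1 Introduction

Strict local Pareto minimizers of higher order [6] can be recognized by means of generalized directional derivatives. For nonsmooth functions, two approaches are relevant here:

1. One scalarizes the problem and applies conditions for scalar functions such as those of [2, 11]; see [3, 4].
2. One takes lower and upper limits of vector functions componentwise [9]. For an ordering cone $Q=\{z:Az\ge0\}$, the components are those of $Af$. This leads to the lower and upper Ginchev derivatives of [8]; see also [10].

In [8], upper derivatives appear in the necessary condition and lower derivatives in the sufficient one, just as for scalar functions. We ask whether this division loses anything. *Can the upper derivatives, added to the lower ones, prove minimality when the lower ones alone cannot?*

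The answer depends on the cone. Let $Q$ be pointed with nonempty interior, and let the decision space be finite-dimensional. We show (Theorem 5) that, for an irredundant matrix $A$, the upper derivatives never help if and only if $Q$ is linearly isomorphic to a Cartesian product of cones from the following list:

- the half-line $\mathbb R_+$;
- pointed three-dimensional polyhedral cones;
- $\{(\tau,z)\in\mathbb R\times\mathbb R^d:\tau\ge\|z\|_\infty\}$, where $d\ge3$;
- $\{(\tau,z)\in\mathbb R\times\mathbb R^3:\tau\ge\|z\|_1\}$;
- $\{(z,z')\in\mathbb R^r\times\mathbb R^{r'}: z_i\ge z'_j\text{ for all }i,j,\ z'_{r'}=0\}$, where $r,r'\ge2$.

For all other cones they do help, and no finite set of redundant rows changes this. For those cones, a condition that combines both kinds of derivatives (Theorem 3) detects minimizers that no valid condition on the componentwise lower derivatives can detect, including [8, Theorem 2]. Throughout, the derivatives of each row are continued for as long as that row permits (Remark 1).

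Most of the work is geometric. We classify the polytopes in which no hyperplane spanned by vertices crosses an edge (Theorem 1). The closest earlier result known to us is due to Herrmann and Joswig. They showed that the totally splittable polytopes are, up to oriented matroid, the joins of simplices, polygons, regular cross-polytopes and prisms over simplices [5, Theorem 8]. They also observed that these polytopes have the property just mentioned [5, Remark 13]. We assume only this weaker property, which admits in addition the 3-cube and all products of two simplices.

Section 2 introduces the relevant property of the rows of $A$. The classification is proved in Sect. 3 and extended to redundant rows in Sect. 4. Section 5 describes the optimization problem, Sect. 6 gives the combined sufficient condition, and Sect. 7 contains the main theorem.

## 2 Sections of polyhedral cones

Let $A$ be a matrix with nonzero rows $a_i^T$, $i\in I:=\{1,\dots,p\}$. We always assume that
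$$Q=\{z\in\mathbb R^m:Az\ge0\}$$
is pointed and has nonempty interior. The dual cone $Q^*=\operatorname{cone}\{a_1,\dots,a_p\}$ then has the same two properties.

For a pointed polyhedral cone $K$, we choose one nonzero vector on each extreme ray and call these vectors the *vertices* of $K$. They may be rescaled by positive factors at will. The matrix $A$ is *irredundant* if its rows are exactly the vertices of $Q^*$.

**Definition 1** Let $W$ be a finite set of nonzero vectors generating a pointed cone $K$. A *flat* of $W$ is the linear span of a subset of $W$. We call $W$ *section-closed* if
$$F\cap K=\operatorname{cone}(F\cap W)\quad\text{for every flat }F. \tag{1}$$

A different closure condition, concerning intersections of convex hulls, is studied in [1].

A *box* is a set $\{z:L\le Az\le U\}$, where the entries of $L$ and $U$ may be infinite.

**Proposition 1** *Suppose that the set of rows of $A$ is section-closed. If a box $\Omega$ meets each half-space $\{z:a_i^Tz\le0\}$, $i\in I$, then it meets $-Q$.*

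*Proof* Suppose that $\Omega\cap(-Q)=\emptyset$. Strong separation of disjoint polyhedra gives $w\in Q^*$ and $z^*\in\Omega$ with $w^Tz^*=\min_\Omega w^Tz>0$. Let $C$ be the cone of all $c$ such that $z^*$ minimizes $c^Tz$ on $\Omega$. It is generated by some of the vectors $\pm a_i$, and $w\in C\cap Q^*$.

Let $c$ generate an extreme ray of $C\cap Q^*$, and let $C'$ be the face of $C$ with $c$ in its relative interior. Then $F=\operatorname{span}C'$ is a flat, and $F\cap Q^*$ coincides with $C'\cap Q^*$ near $c$. Hence $c$ is extreme in $F\cap Q^*$. By (1), it is a positive multiple of a row.

Thus $w$ is a nonnegative combination of rows belonging to $C$. One of these rows satisfies $\min_\Omega a_i^Tz=a_i^Tz^*>0$, contrary to the assumption. □

**Definition 2** A set of vectors is *basic* if, up to positive rescaling of its elements and a linear isomorphism of its span, it is one of the following.

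- (a) A *polygon*: the vectors $(1,v)$, where $v$ runs over the vertices of a convex polygon with at least four vertices.
- (b) A *cross-polytope*: the vectors $x_i$ and $x_i'=o-x_i$ for $1\le i\le d$, where $d\ge3$ and $o,x_1,\dots,x_d$ are linearly independent.
- (c) The *cube*: the vectors $v_\varepsilon=(1,\varepsilon)$, $\varepsilon\in\{0,1\}^3$.
- (d) A *product*: the vectors $v_{ij}=e_i+g_j$ for $1\le i\le r$, $1\le j\le r'$, where $r,r'\ge2$ and all the $e_i,g_j$ are linearly independent.

A cone is *elementary* if it is a direct sum of rays and of cones generated by basic sets.

Every quadrilateral is a product with $r=r'=2$. By duality, $Q^*$ is elementary exactly when $Q$ is isomorphic to a product of cones listed in Sect. 1.

**Proposition 2** *The vertex set of an elementary cone is section-closed.*

*Proof* A flat of a direct sum is a direct sum of flats, so it suffices to consider basic sets.

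A line through two vertices of a polytope meets it in the segment between them. This settles polygons. It also settles the cube, because a plane through three of its vertices cuts out a facet, a diagonal rectangle, or the triangle on these vertices.

In a cross-polytope, a subset containing no pair $x_i,x_i'$ generates a face. Any other subset spans a flat $\operatorname{span}\{o,x_i:i\in J\}$, whose section is generated by the $x_i,x_i'$ with $i\in J$.

A subset of a product is the edge set of a bipartite graph on the indices $i$ and $j$. Its span $F$ contains $v_{ij}$ whenever $i$ and $j$ lie in the same component. Let $\sum\xi_ie_i+\sum\eta_jg_j$ belong to $F$ and to the cone. Then $\xi,\eta\ge0$, and $\sum_{i\in\Gamma}\xi_i=\sum_{j\in\Gamma}\eta_j=:s_\Gamma$ for every component $\Gamma$, isolated indices included. So the vector equals
$$\sum_{\Gamma:\,s_\Gamma>0}\ \sum_{i,j\in\Gamma}\frac{\xi_i\eta_j}{s_\Gamma}\,v_{ij}.\qquad\square$$

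## 3 Hyperplanes spanned by vertices

Let $K$ be a pointed polyhedral cone with vertex set $V$. We work in $\operatorname{span}V$ and identify each face with its vertex set. Two vertices are *adjacent*, or *neighbors*, if they form a two-dimensional face (an *edge*). A face *covers* a face $G$ if it contains $G$ and has dimension one higher. We use two standard facts [12]:

- the adjacency graph is connected;
- modulo the span of a face $G$, the cone $K$ is generated by the faces covering $G$.

A *circuit* is a minimal linearly dependent set. The signs of its linear dependence divide it into two *sides*. For a circuit of vertices, each side has at least two elements, and a face containing one side also contains the other.

In any finite family of vectors, lying in a common circuit is a transitive relation [7, Sect. 4.1]. In a basic set the four-element circuits link all the elements, so any two elements lie in a common circuit.

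We study the following property:

**(E)** No hyperplane spanned by vertices strictly separates two adjacent vertices.

**Lemma 1** *Property (E) holds if and only if no side of a circuit in $V$ contains two adjacent vertices. In particular, (E) passes to faces.*

*Proof* If a hyperplane with basis $B\subset V$ strictly separates $u$ and $v$, then the unique circuit in $B\cup\{u,v\}$ has $u$ and $v$ on one side. Conversely, let $u,v$ lie on one side of a circuit $Z$. Extend $Z\setminus\{v\}$ to a basis $B\subset V$. Then $\operatorname{span}(B\setminus\{u\})$ strictly separates $u$ and $v$. □

In Lemmas 2–5 we assume (E). The hyperplane in the next lemma was used for totally splittable polytopes in [5, Proposition 12].

**Lemma 2** *Let a vertex $u$ lie in the span of the other vertices. Then there is a linear functional $\phi_u$, nonnegative on $V\setminus\{u\}$, whose zeros in $V$ are exactly the neighbors of $u$.*

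*Proof* The cone generated by $V\setminus\{u\}$ has full dimension and does not contain $u$. Let $\phi_u\ge0$ be one of its facet inequalities with $\phi_u(u)<0$. By (E), $\phi_u$ vanishes on the neighbors of $u$.

Any vertex $v$ is the sum of a real multiple of $u$ and a nonnegative combination of these neighbors. If $\phi_u(v)=0$, the multiple is zero. Since $v$ is extreme, it is then a neighbor. □

**Lemma 3** *Let $G$ be a basic proper face. Suppose that each face covering $G$ has only one vertex outside $G$. Then $K=\operatorname{cone}G\oplus\operatorname{cone}(V\setminus G)$.*

*Proof* Let $Y$ be the set of these additional vertices. Each of them is adjacent to all of $G$.

Take $u\in G$ and $x\in V\setminus(G\cup Y)$, and choose a basis $B\subset G\setminus\{u\}$ of $\operatorname{span}G$. Carathéodory's theorem, applied modulo $\operatorname{span}G$, gives
$$x=\sum_{y\in Y'}\lambda_yy+\sum_{b\in B}c_bb,$$
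where $\emptyset\ne Y'\subset Y$, all $\lambda_y>0$, and $Y'\cup B$ is independent. The support of this relation is a circuit, so Lemma 1 gives $c_b\le0$ for all $b$. Therefore $\phi_u(x)\le0$, and $x$ is adjacent to $u$.

Thus every vertex of $G$ is adjacent to every vertex outside $G$. Each side of a circuit consequently lies in $G$ or in its complement. Since $G$ is a face, no circuit meets both sets. Hence their spans intersect only in $0$. □

Now let $G$ be a facet. Scale the vertices outside $G$ so that a fixed linear functional vanishing on $G$ equals $1$ on them. For two distinct such vertices $y,z$, an *expansion* of $y-z$ is a representation $y-z=\sum_{v\in B}c_vv$ with $B\subset G$ independent. It defines a circuit with sides
$$\{y\}\cup\{v:c_v<0\}\quad\text{and}\quad\{z\}\cup\{v:c_v>0\}.$$
Lemma 1 therefore yields the following sign rule.

**(S)** In every expansion of $y-z$ both signs occur, and no two adjacent vertices have coefficients of the same strict sign. Neighbors of $y$ have $c_v\ge0$, and neighbors of $z$ have $c_v\le0$.

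**Lemma 4** *If $V$ is linearly dependent and all its proper faces are independent, then $V$ is basic.*

*Proof* Let $G=\{x_1,\dots,x_d\}$ be a facet. If $d=2$, then $V$ is a polygon, so let $d\ge3$. The $x_i$ are pairwise adjacent. By (S), the difference of any two vertices outside $G$ has exactly one positive and one negative coordinate in the basis $G$.

Fix $y_0\in V\setminus G$ and consider the vectors $y-y_0$, where $y\in V\setminus G$, $y\ne y_0$. Their two-element supports cover $\{1,\dots,d\}$. Otherwise some $x_i$ would lie outside the span of the other vertices. These would then form a proper face, and $V$ would be independent.

The difference of two of our vectors also has a two-element support. So the supports intersect pairwise, and vectors with supports $\{i,j\}\ne\{i,k\}$ agree in coordinate $i$. The supports $\{i,j\},\{i,k\},\{j,k\}$ cannot all occur, since this would give three numbers of pairwise opposite signs. Hence all supports contain a common index, say $1$.

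At least two different supports occur, so all the vectors have the same first coordinate $c$. It follows that each support $\{1,j\}$ occurs exactly once. With $o=y_0+cx_1$ we obtain
$$V\setminus G=\{o+c_jx_j:1\le j\le d\},$$
where $c_1=-c$ and all $c_j$ have the same sign. This describes a cross-polytope if the sign is negative and a product if it is positive. □

**Lemma 5** *If a facet $G$ is basic and at least two vertices lie outside $G$, then $V$ is basic.*

*Proof* Let $y\ne z$ be vertices outside $G$, and let $a\in G$. By transitivity, applied to the family consisting of $G$ and $y-z$, some expansion of $y-z$ has $c_a\ne0$. By (S), $a$ is not adjacent to both $y$ and $z$. So each $a\in G$ has exactly one neighbor $y(a)$ outside $G$. The map $a\mapsto y(a)$ is not constant, because every expansion has a negative coefficient.

Let $\{a,a'\}$ be an edge of $G$. Some three-dimensional face meets $G$ exactly in this edge, and it must contain $y(a)$ and $y(a')$. Hence $q:=y(a)-y(a')$ lies in $\operatorname{span}\{a,a'\}$. If $q\ne0$, then (S) gives
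$$q=\alpha a-\alpha'a',\qquad \alpha,\alpha'>0. \tag{2}$$
Moreover, let $\psi$ be a linear functional on $\operatorname{span}G$ whose kernel is spanned by vertices. Then
$$\psi(a)>0,\ \psi(a')>0\quad\Longrightarrow\quad\psi(q)=0. \tag{3}$$
Indeed, expanding $q$ in $a$ and a vertex basis of the kernel gives $\psi(q)\ge0$ by (S). Using $a'$ instead gives $\psi(q)\le0$.

Choose an edge of $G$ with $q\ne0$. We consider the four possibilities for $G$.

*(a) A polygon with at least five vertices.* Take three vertices other than $a,a'$. By (3), $q$ lies in the span of any two of them. Hence $q=0$, a contradiction.

*(b) A cross-polytope.* We may assume that $a=x_1$ and $a'=x_2$. Then
$$q=\alpha x_1+\alpha'x_2'-\alpha'x_3-\alpha'x_3'.$$
This violates (S), since $x_1$ and $x_2'$ are adjacent.

*(c) The cube.* We may assume that $a=v_{100}$ and $a'=v_{000}$. Denote the coordinates by $\xi_0,\dots,\xi_3$. The functional $\xi_0-\xi_2$ in (3) gives $\alpha=\alpha'$. The functional $\xi_0+\xi_1-\xi_2-\xi_3$, which vanishes on $v_{010},v_{001},v_{111}$, gives $2\alpha=\alpha'$. This contradicts (2).

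*(d) A product.* Put $y_{ij}=y(v_{ij})$. Apply (2) and (3), with $\psi$ the coefficient of $g_j$ or of $e_i$. We find that $y_{ij}-y_{kj}$ is a nonnegative multiple of $e_i-e_k$, and that $y_{ij}-y_{il}$ is a nonnegative multiple of $g_j-g_l$. These differences sum to zero around each quadrilateral and each triangle of $G$. Therefore there are constants $\lambda,\mu\ge0$, not both zero, such that
$$y_{ij}-y_{kl}=\lambda(e_i-e_k)+\mu(g_j-g_l). \tag{4}$$

Suppose that $\mu=0$; the case $\lambda=0$ is symmetric. By (4), $G$ and the vectors $v_{i,r'+1}:=y_{i1}/\lambda$ form a product $R\subset V$ with the same span as $V$. Each facet of $R$ is defined by the vanishing of the coefficient of some $e_i$ or $g_j$, so it contains a vertex $a\in G$. All neighbors of $a$ in $V$ belong to $R$. Hence the inequality defining this facet holds on $K$. We conclude that $V=R$.

Suppose now that $\lambda,\mu>0$. In the expansion
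$$y_{11}-y_{22}=\lambda v_{11}+(\mu-\lambda)v_{21}-\mu v_{22},$$
the vertex $v_{21}$ is adjacent to the other two, so (S) forces $\lambda=\mu$. If $r\ge3$, then
$$y_{11}-y_{22}=\lambda(v_{11}+v_{31}-v_{21}-v_{32})$$
violates (S). Thus $r=2$, and likewise $r'=2$. By (4), the eight vectors $v_{ij}$, $y_{ij}/\lambda$ form a cube.

It remains to exclude further vertices. Each of the four other facets through an edge $\{a,a'\}$ of $G$ contains $a,a',y(a),y(a')$ and misses two vertices of $G$. Apply the first paragraph of the proof and case (a) to such a facet. They show that it is a quadrilateral whose vertices have exactly three neighbors each. Our eight vertices therefore form a component of the adjacency graph, so they are all of $V$. □

**Theorem 1** *For a pointed polyhedral cone $K$, the following are equivalent:*

- (i) *$K$ has property (E);*
- (ii) *$K$ is elementary;*
- (iii) *the vertex set of $K$ is section-closed.*

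*Proof* (i)⇒(ii). We use induction on the dimension. If $V$ is independent, $K$ is a sum of rays. Otherwise a minimal dependent face is basic by Lemma 4. Choose a maximal basic face $G$. If $G\ne V$, then by Lemma 5 each face covering $G$ has only one further vertex. Lemma 3 splits off $\operatorname{cone}G$. The complementary summand is a face, so the induction hypothesis applies to it.

(ii)⇒(iii). This is Proposition 2.

(iii)⇒(i). A hyperplane $F$ violating (E) meets an edge in a ray which is extreme in $F\cap K$ and contains no vertex. This contradicts (1). □

## 4 The case of redundant rows

One might try to obtain (1) by repeatedly adding the missing generators to $W$. We show that this can never terminate unless the cone is elementary.

In this section we scale $W$ into an affine hyperplane not containing $0$, and we use affine language for the polytope $\Pi=\operatorname{conv}W$. Condition (1) says that all vertices of a section of $\Pi$ by a flat belong to $W$. If $W$ is section-closed, so is $F\cap W$ for each flat $F$.

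**Lemma 6** *Let $W$ be section-closed, let $\dim\Pi=3$, and let $s$ be a vertex of $\Pi$. Then at most one ray from $s$ through another point of $W$ meets $\operatorname{int}\Pi$.*

*Proof* Project $W\setminus\{s\}$ from $s$ onto a vertex figure $\Phi$, which is a convex polygon, and call the image $W'$. By (1), a chord of $\Phi$ through two points of $W'$ has its ends in $W'$.

Suppose that $W'$ contains two interior points $c,c'$ of $\Phi$. Let $\sigma_c$ be the homeomorphism of $\partial\Phi$ that exchanges the ends of each chord through $c$, and define $\sigma_{c'}$ likewise. Both maps preserve the finite set $W'\cap\partial\Phi$.

The composition $\sigma_c\sigma_{c'}$ fixes the ends of the chord through $c$ and $c'$. On each of the two open arcs between these ends it is an increasing homeomorphism. It has no fixed point there, since a fixed point would be collinear with $c$ and $c'$. So all orbits in these arcs are infinite. But the arcs contain a vertex of $\Phi$, which belongs to $W'$. □

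**Lemma 7** *Let $W$ be section-closed and $\dim\Pi=3$. Suppose that the open segment between two vertices $s,t$ lies in $\operatorname{int}\Pi$. Then every point of $W\cap\partial\Pi$ is a vertex of $\Pi$.*

*Proof* Put $B=(W\cap\partial\Pi)\setminus\{s,t\}$. By Lemma 6, the segments $[s,v]$ and $[t,v]$ lie in $\partial\Pi$ for each $v\in B$. The plane through $s,t,v$ cuts out a polygon with diagonal $[s,t]$ and with its other vertices in $B$. This polygon is therefore a quadrilateral $s,v,t,\tilde v$, and $v,\tilde v$ are its only points in $B$.

Number $B$ cyclically around the line $st$ as $v_1,\dots,v_{2k}$, so that $v_{i+k}=\tilde v_i$. Let $B_s,B_t\subset B$ be the sets of neighbors of $s$ and of $t$. The vector $t-s$ is interior to the tangent cone of $\Pi$ at $s$. Hence $B_s$ has at least three elements, and the indices of cyclically consecutive elements differ by at most $k-1$. The same holds for $B_t$. If $k=2$, then $B=B_s$ and we are done. Let $k\ge3$.

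Put $v=v_i$ and $v'=v_{i+k-1}$. We claim that $v_{i+1},\dots,v_{i+k-2}$ cannot include both a point $g\in B_s$ and a point $g'\in B_t$, where $g=g'$ is allowed. Each of these $k-2$ points is an affine combination
$$\alpha v+\beta v'-\sigma s-\tau t,\qquad \alpha,\beta>0.$$
If $\tau<0$, the ray from $s$ through this point enters $\operatorname{int}\Pi$. So $\tau\ge0$, and similarly $\sigma\ge0$. For $g$ we have $\tau>0$, since $g-s$ is extreme in the tangent cone at $s$. For $g'$ we have $\sigma>0$.

The plane through $s,v,v'$ thus strictly separates $g$ from $t$, and so it meets $\operatorname{int}\Pi$. By Lemma 6, all points of $W$ in its section lie on the two sides of the section at $s$. The rays $sv$ and $sv'$ leave $\Pi$ at $v$ and $v'$. Hence the section is the triangle $svv'$, and $[v,v']\subset\partial\Pi$.

Take a nonzero affine function $\ell$ which is nonnegative on $\Pi$ and vanishes at $v,v'$. The inequality $\ell(g)\ge0$ forces $\ell(t)=0$, and $\ell(g')\ge0$ forces $\ell(s)=0$. Since $s,t,v,v'$ are affinely independent, this is impossible. The claim follows.

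The cyclic distance between an element of $B_s$ and an element of $B_t$ is therefore at least $k-2\ge1$. An element of $B_t$ lies between two consecutive elements of $B_s$, so $2(k-2)\le k-1$. Thus $k=3$. The disjoint sets $B_s,B_t$ have at least three elements each, so they exhaust $B$. □

**Theorem 2** *Every finite section-closed set generates an elementary cone.*

*Proof* We prove (E) by induction on $\dim\Pi$. It is obvious if $\dim\Pi\le2$.

Suppose that a hyperplane $F$ spanned by vertices crosses an edge at a point $w$. The cone over $\Sigma=F\cap\Pi=\operatorname{conv}(F\cap W)$ is elementary by the induction hypothesis and Theorem 1. Call a vertex of $\Sigma$ *old* if it is a vertex of $\Pi$, and *new* otherwise. Each new vertex belongs to $W$ and is a point where $F$ crosses an edge of $\Pi$.

We need the following observation:

($*$) If one side of a four-element circuit of vertices of $\Sigma$ is old, then so is the other.

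Let $\{s,t\}$ be the old side, and suppose that the other side contains a new vertex $w'$, lying on an edge $e$ of $\Pi$. The circuit and $e$ span a three-dimensional flat of $W$. Let $\Pi'$ be its section. The plane of the circuit separates the ends of $e$, so it meets the interior of $\Pi'$. Hence the open diagonal $(s,t)$ is interior to $\Pi'$. But $w'$ is a boundary point of $\Pi'$ and not a vertex. This contradicts Lemma 7 and proves ($*$).

The old vertices span $F$, so some circuit consists of $w$ and old vertices. It lies in one basic summand. Let $N$ be its side not containing $w$. We show that $w$ is old, which is a contradiction.

If the circuit has four elements, this is ($*$). Polygons and cross-polytopes have no other circuits.

In a product, the circuits are the cycles of the complete bipartite graph, with alternating signs. If $w=v_{ij}$, then $N$ contains some $v_{il}$ and $v_{kj}$. Apply ($*$) to $v_{il}+v_{kj}=v_{ij}+v_{kl}$.

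A five-element circuit of the cube contains an antipodal pair, say $v_{000},v_{111}$. No four of its elements are coplanar, so the other three alternate on the hexagon formed by the remaining six vertices. Up to symmetry, its sides are
$$\{v_{000},v_{111}\}\quad\text{and}\quad\{v_{110},v_{101},v_{011}\}.$$
If $N$ is the first side, apply ($*$) to the three diagonal rectangles containing it. If $N$ is the second, apply ($*$) to the three facets at $v_{111}$ and then to a facet at $v_{000}$. In both cases all eight vertices are old. □

## 5 Multiobjective optimization

Let $X$ be a finite-dimensional normed space, $S\subset X$, $\bar x\in S$ and $f:X\to\mathbb R^m$. We consider the problem
$$\min\{f(x):x\in S\} \tag{5}$$
with respect to the order defined by $Q$. After translations we assume that $\bar x=0$ and $f(0)=0$. The contingent cone to $S$ at $0$ is denoted by $T(S)$.

**Definition 3** [6] Let $\nu$ be a positive integer. The point $0$ is a *strict local Pareto minimizer of order $\nu$* for (5) if there is $\alpha>0$ such that $\operatorname{dist}(f(x),-Q)\ge\alpha\|x\|^\nu$ for all $x\in S$ near $0$.

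For $\varphi:X\to\mathbb R$, $y\ne0$ and $k=0,1,\dots$, the Ginchev derivatives [2] at $0$ are
$$\varphi^{(k)}_-(y)=\liminf_{(t,u)\to(0^+,y)}\frac{k!}{t^k}\Big(\varphi(tu)-\sum_{j<k}\frac{t^j}{j!}\varphi_-^{(j)}(y)\Big),\qquad \varphi_+^{(k)}=-(-\varphi)_-^{(k)}. \tag{6}$$
Each is defined as long as the preceding derivatives of the same kind are finite, and is positively homogeneous of degree $k$ in $y$. The vector derivatives $f_\pm^{(k)}(y)$ of [8] have the components
$$f^{(k)}_{\pm,i}(y):=(a_i^Tf)^{(k)}_\pm(y),\qquad i\in I.$$

**Remark 1** In [8] the recursion stops as soon as one component is infinite. We continue each component for as long as (6) permits, so our data include all the derivatives of [8].

The following definition makes our question independent of the form of any particular optimality condition.

**Definition 4** The lower derivatives of $f$ *certify order $\nu$* if $0$ is a strict local Pareto minimizer of order $\nu$ on $S$ for every $h:X\to\mathbb R^m$ with $h(0)=0$ whose lower derivatives at $0$ agree with those of $f$ in all orders and directions. Certification by the lower and upper derivatives together is defined in the same way.

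The upper derivatives are *superfluous for $A$ at order $\nu$* if these two kinds of certification are equivalent for all $X$, $S$ and $f$.

We shall use the following row condition.

**(R$_\nu$)** For each $y\in T(S)\setminus\{0\}$ there exist $i\in I$ and $k\le\nu$ such that $f_{-,i}^{(j)}(y)=0$ for $j<k$ and $f^{(k)}_{-,i}(y)>0$.

The hypotheses of [8, Theorem 2] imply (R$_\nu$). For fixed $y$ and $i$, such a $k$ exists if and only if
$$\liminf_{(t,u)\to(0^+,y)}t^{-\nu}a_i^Tf(tu)>0. \tag{7}$$
Indeed, the existence of $k$ gives $a_i^Tf(tu)\ge ct^k\ge ct^\nu$ near $(0^+,y)$, with $c>0$. Conversely, under (7) the derivatives of orders $0,\dots,\nu$ cannot all vanish, and the first nonzero one cannot be negative. Limits of the type (7) are those considered in [9–11].

## 6 Sufficient optimality conditions

The next theorem uses both kinds of derivatives. Its proof is the usual compactness argument.

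**Theorem 3** *Suppose that for each $y\in T(S)\setminus\{0\}$ there exist $k\le\nu$ and $\lambda,\mu\in\mathbb R^p_+$ such that:*

- (i) *$w:=A^T(\lambda-\mu)\in Q^*$;*
- (ii) *if $\lambda_i>0$, then $f_{-,i}^{(j)}(y)=0$ for $j<k$ and $f_{-,i}^{(k)}(y)>-\infty$;*
- (iii) *if $\mu_i>0$, then $f_{+,i}^{(j)}(y)=0$ for $j<k$ and $f_{+,i}^{(k)}(y)<\infty$;*
- (iv) $\displaystyle\sum_{\lambda_i>0}\lambda_if_{-,i}^{(k)}(y)-\sum_{\mu_i>0}\mu_if_{+,i}^{(k)}(y)>0.$

*Then $0$ is a strict local Pareto minimizer of order $\nu$ for (5).*

*Proof* Otherwise there are $x_n\in S\setminus\{0\}$ with $t_n:=\|x_n\|\to0$ and $\operatorname{dist}(f(x_n),-Q)=o(t_n^\nu)$. We may assume that $x_n/t_n\to y\in T(S)\setminus\{0\}$. Take $k,\lambda,\mu$ for this $y$. By (i),
$$\limsup_{n\to\infty} t_n^{-k}w^Tf(x_n)\le0.$$
By (ii) and (iii), $\liminf_n k!\,t_n^{-k}w^Tf(x_n)$ is at least the left-hand side of (iv). This is a contradiction. □

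Taking $\mu=0$ and a coordinate vector for $\lambda$, we see that under (R$_\nu$) the lower derivatives certify order $\nu$.

**Example 1** Let $Q=\{z\in\mathbb R^4_+:z_1+z_2\ge z_3+z_4\}$. Here $a_1,\dots,a_4$ are the coordinate vectors and $a_5=a_1+a_2-a_3-a_4$. Let $S=X=\mathbb R^2$ and
$$f(\xi,\eta)=(0,\,0,\,-\xi^2-\eta^2,\,\eta)^T.$$
For $y=(1,0)$, the derivatives of orders $0$ and $1$ vanish, and
$$f_-^{(2)}(y)=(0,0,-2,-\infty,-\infty)^T,\qquad f_+^{(2)}(y)=(0,0,-2,\infty,\infty)^T.$$
So (R$_\nu$) fails for every $\nu$.

Now take $k=2$, $\lambda=(1,1,0,0,0)^T$ and $\mu=(0,0,1,0,0)^T$. Then $w=a_4+a_5\in Q^*$, and the expression in (iv) equals $2(y_1^2+y_2^2)$ for every $y\ne0$. By Theorem 3, $0$ is a strict local Pareto minimizer of order two. The positive contribution in (iv) comes from a *negative upper* derivative.

## 7 When the upper derivatives are superfluous

We first show that (R$_\nu$) exhausts the information in the lower derivatives. For section-closed rows it exhausts the information in both kinds.

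**Theorem 4** *Suppose that (R$_\nu$) fails.*

- (a) *There is a function $h$ with $h(0)=0$ and the same lower derivatives at $0$ as $f$, for which $0$ is not a strict local Pareto minimizer of order $\nu$ on $S$.*
- (b) *If the set of rows of $A$ is section-closed, $h$ can be chosen to have also the same upper derivatives at $0$ as $f$.*

*In both cases $h$ can be chosen continuous if $f$ is continuous.*

*Proof* Choose a unit vector $y\in T(S)$ for which (7) fails for every $i$. Put $\mathcal B=\{a_i:i\in I\}$ in case (a), and $\mathcal B=\{\pm a_i:i\in I\}$ in case (b). We must preserve the lower derivatives of $b^Tf$ for all $b\in\mathcal B$.

*Step 1: polynomial bounds.* Call a polynomial $\ell$ a *minorant* of $\varphi$ if $\varphi(tu)\ge\ell(t)$ for all $(t,u)$ near $(0^+,y)$. Whenever $\varphi_-^{(k)}(y)$ is defined, it is the supremum of the rational numbers $c$ for which
$$\sum_{j<k}\frac{t^j}{j!}\varphi_-^{(j)}(y)+c\,\frac{t^k}{k!} \tag{8}$$
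is a minorant, with $\sup\emptyset=-\infty$. Enumerate as $(b_q,\ell_q)$, $q=1,2,\dots$, all pairs in which $b_q\in\mathcal B$ and $\ell_q$ is a minorant of $\varphi=b_q^Tf$ of the form (8). The list may be empty.

Since $tu=(\theta t)(u/\theta)$, there are $\eta_q\in(0,1)$ such that
$$b_q^Tf(tu)\ge M_q(t):=\max_{|\theta-1|\le\eta_q}\ell_q(\theta t)\quad\text{for }(t,u)\text{ near }(0^+,y). \tag{9}$$
Fix $z^\circ\in\operatorname{int}Q$, so that $Az^\circ>0$. Define
$$\Omega_n(t)=\{z:b_q^Tz\ge M_q(t)\text{ for }q\le n\},\qquad \zeta_n(t)=t^\nu z^\circ/n.$$

For fixed $n$ and $i$, consider the set of $t>0$ for which the box $\Omega_n(t)$ contains a point $z$ with $a_i^Tz\le a_i^T\zeta_n(t)$. By (9) and the failure of (7), this set accumulates at $0$. It is semialgebraic by the Tarski–Seidenberg theorem, so it contains an interval $(0,\delta_n)$. We take the same $\delta_n$ for all $i$.

It follows that
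$$\Omega_n(t)\cap(\zeta_n(t)-Q)\ne\emptyset\quad\text{for }0<t<\delta_n. \tag{10}$$
In case (a), the box is defined by lower bounds on $Az$ only, and therefore contains $\zeta_n(t)$ itself. In case (b), apply Proposition 1 to the box $\Omega_n(t)-\zeta_n(t)$.

*Step 2: construction of $h$.* Choose $x_n\in S\setminus\{0\}$ such that $t_n:=\|x_n\|<\delta_n$, $t_{n+1}<t_n/3$ and $x_n/t_n\to y$. Take $z_n$ in the set (10) for $t=t_n$, with $z_n=\zeta_n(t_n)$ in case (a).

Put $r_n=t_n/(8n)$. The closed balls with centers $x_n$ and radii $2r_n$ are pairwise disjoint and do not contain $0$. Let $h=f$ outside these balls. For $\|v\|=1$, put
$$h(x_n+\rho v)=\begin{cases}(1-\rho/r_n)\,z_n+(\rho/r_n)\,f(x_n),&0\le\rho\le r_n,\\[2pt] f\big(x_n+2(\rho-r_n)v\big),&r_n\le\rho\le2r_n.\end{cases} \tag{11}$$
Then $\operatorname{dist}(h(x_n),-Q)\le t_n^\nu\|z^\circ\|/n$. Hence $0$ is not a strict local Pareto minimizer of order $\nu$ for $h$.

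*Step 3: comparison of derivatives.* By the second line of (11), each value $f(x)$ equals $h(x')$ for some $x'$ with $\|x'-x\|=o(\|x\|)$ as $x\to0$. So every minorant of $b^Th$ is a minorant of $b^Tf$.

Conversely, fix $q$ and let $(t,u)\to(0^+,y)$. If $tu$ lies in none of the inner balls $\{x:\|x-x_n\|\le r_n\}$, then $h(tu)=f(tu')$ with $u'\to y$. So eventually $b_q^Th(tu)\ge\ell_q(t)$ at such points. If $tu$ lies in the $n$th inner ball, then $n\to\infty$ and $t/t_n\to1$. Eventually both $b_q^Tz_n$ and $b_q^Tf(x_n)$ are at least $M_q(t_n)\ge\ell_q(t)$, and hence so is $b_q^Th(tu)$. Thus $\ell_q$ is a minorant of $b_q^Th$.

Induction on $k$ in (8) shows that $b^Tf$ and $b^Th$ have the same lower derivatives in the direction $y$. Homogeneity gives this for positive multiples of $y$. For any other direction $y'\ne0$, we have $h(tu)=f(tu)$ near $(0^+,y')$.

Finally, let $f$ be continuous. Then $z_n\to0$. This is clear in case (a). In case (b), both derivatives of $h$ of order zero vanish in the direction $y$, so $Az_n\to0$, and $A$ is injective. Formula (11) now shows that $h$ is continuous. □

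We can now answer the question of Sect. 1.

**Theorem 5** *Let $Q\subset\mathbb R^m$ be a pointed polyhedral cone with nonempty interior, and let $\nu\ge1$.*

(a) *The upper derivatives are superfluous at order $\nu$ for a matrix $A$ describing $Q$ if and only if its set of rows is section-closed. In that case the derivatives of $f$ certify order $\nu$ if and only if (R$_\nu$) holds.*

(b) *The following are equivalent:*

- (i) *the upper derivatives are superfluous at order $\nu$ for an irredundant matrix describing $Q$;*
- (ii) *they are superfluous at order $\nu$ for some matrix describing $Q$;*
- (iii) *$Q^*$ is elementary.*

(c) *Suppose that the rows of $A$ are not section-closed, as is the case for every $A$ if $Q^*$ is not elementary. Then, with $S=X=\mathbb R$, there is a function of class $C^{\nu-1,1}$ whose lower and upper derivatives together certify order $\nu$, while its lower derivatives do not. For $\nu=2$ and $S=X=\mathbb R^2$, there is also a quadratic polynomial map with this property.*

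*Proof* By Theorems 3 and 4(a), the lower derivatives certify order $\nu$ exactly when (R$_\nu$) holds. If the rows are section-closed, Theorem 4(b) shows that the same is true of the lower and upper derivatives together.

Suppose now that the rows are not section-closed. Then there are a flat $F$ and a vector
$$w\in(F\cap Q^*)\setminus\operatorname{cone}\{a_i:a_i\in F\}.$$
By the Farkas lemma there is $z_0$ with $w^Tz_0>0$ and $a_i^Tz_0\le0$ for all $a_i\in F$. Choose $v\in F^\perp$ with $a_i^Tv\ne0$ for all $a_i\notin F$. After multiplying $v$ by a large number, we have $|a_i^Tv|\ge a_i^Tz_0$ for all $i\in I$. Define
$$f(x)=|x|^\nu\big(z_0+v\sin\ln|x|\big)\quad(x\ne0),\qquad f(0)=0. \tag{12}$$
Its $j$th ordinary derivative is $O(|x|^{\nu-j})$ for $x\ne0$, so $f$ is of class $C^{\nu-1,1}$. All its Ginchev derivatives of order less than $\nu$ vanish, and
$$f_{\pm,i}^{(\nu)}(y)=\nu!\,|y|^\nu\big(a_i^Tz_0\pm|a_i^Tv|\big).$$
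Thus (R$_\nu$) fails, and the lower derivatives do not certify order $\nu$.

Write $w=A^T(\lambda-\mu)$, where $\lambda,\mu\ge0$ are supported on the rows lying in $F$. The hypotheses of Theorem 3 hold with $k=\nu$, because the expression in (iv) equals $\nu!\,|y|^\nu w^Tz_0>0$. These hypotheses involve only the lower and upper derivatives, which therefore certify order $\nu$.

For $\nu=2$, take instead $f(\xi,\eta)=(\xi^2+\eta^2)z_0+\eta v$. In the direction $y=(1,0)$, the derivatives of orders $0$ and $1$ vanish. The derivative $f_{-,i}^{(2)}(y)$ equals $2a_i^Tz_0\le0$ if $a_i\in F$, and $-\infty$ otherwise. So (R$_2$) fails, while Theorem 3 applies in every direction with the same $\lambda,\mu$.

This proves (a) and provides the functions in (c). In (b), the implication (i)⇒(ii) is trivial. The implication (ii)⇒(iii) follows from (a) and Theorem 2, which also justifies the first sentence of (c). Finally, (iii)⇒(i) follows from (a) and Proposition 2. □

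**Remark 2** All derivatives of (12) up to order $\nu$ are finite. The gain from the upper derivatives therefore also occurs under the convention of [8] described in Remark 1.

**Example 2** Let $A$ be irredundant.

For $m\le3$, and for $Q=\mathbb R^m_+$, the cone $Q^*$ is elementary. The upper derivatives are therefore superfluous at every order, and Example 1 has the smallest possible number of objectives.

If $p>m\ge4$ and any four rows are linearly independent, then $Q^*$ is not elementary, because every basic set contains a four-element circuit. For such cones the upper derivatives help at every order.

For $Q=\{(\tau,z)\in\mathbb R\times\mathbb R^d:\tau\ge\|z\|_1\}$, the dual is the cone over $[0,1]^d$, which is elementary for $d\le3$. For $d\ge4$, the hyperplane $\varepsilon_1+\varepsilon_2+\varepsilon_3+2\varepsilon_4=2$ is spanned by vertices and strictly separates the adjacent vertices $(1,0,0,0,0,\dots,0)$ and $(1,0,0,1,0,\dots,0)$. So for these cones the upper derivatives are superfluous exactly when $d\le3$. With $\|z\|_\infty$ in place of $\|z\|_1$, they are superfluous in every dimension.

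## References

1. Cardó, C.: Finite versus uncountable convex lattices from point configurations. arXiv:2604.09786 (2026)
2. Ginchev, I.: Higher order optimality conditions in nonsmooth optimization. *Optimization* **51**(1), 47–72 (2002)
3. Ginchev, I.: Higher-order conditions for strict efficiency. *Optimization* **60**(3), 311–328 (2011)
4. Ginchev, I., Guerraggio, A., Rocca, M.: From scalar to vector optimization. *Appl. Math.* **51**(1), 5–36 (2006)
5. Herrmann, S., Joswig, M.: Totally splittable polytopes. *Discrete Comput. Geom.* **44** (2010). Statement numbers refer to arXiv:0901.0231
6. Jiménez, B.: Strict efficiency in vector optimization. *J. Math. Anal. Appl.* **265**, 264–284 (2002)
7. Oxley, J.: *Matroid Theory*, 2nd edn. Oxford University Press, Oxford (2011)
8. Rahmo, E.-D., Stasiak, A., Studniarski, M.: Lower and upper Ginchev derivatives of vector functions and their applications to multiobjective optimization. *Optim. Lett.* **8** (2014), published online 10 January 2013
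9. Rahmo, E.-D., Studniarski, M.: Higher-order conditions for strict local Pareto minima in terms of generalized lower and upper directional derivatives. *J. Math. Anal. Appl.* **393**, 212–221 (2012)
10. Stasiak, A.: Higher-order conditions for strict local Pareto minima for problems with partial order introduced by a polyhedral cone. *J. Appl. Anal.* **24** (2018). doi:10.1515/jaa-2018-0005
11. Studniarski, M.: Necessary and sufficient conditions for isolated local minima of nonsmooth functions. *SIAM J. Control Optim.* **24**, 1044–1049 (1986)
12. Ziegler, G.M.: *Lectures on Polytopes*. Springer, New York (1995)
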